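# Comparison of experiments for a parabolic linear SPDE with a small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a smaller noise is better, in every decision problem, for inference on a parabolic linear stochastic partial differential equation (SPDE). For continuous observations the answer is yes. More generally, one pair of initial value and noise level dominates another in Blackwell's sense for all time horizons if and only if the partial sums of the signal-to-noise ratios of the coordinate processes are ordered. For discrete observations the answer is no. On any fixed space-time grid, no such pair strictly dominates another, and two different noise levels are incomparable unless the mean of the data vanishes. The order returns in the high frequency limit, uniformly in the noise level.

## 1 Introduction

We consider the SPDE

$$
\begin{aligned}
&dX_t(y)=\Big(\theta_2\frac{\partial^2X_t(y)}{\partial y^2}+\theta_1\frac{\partial X_t(y)}{\partial y}+\theta_0X_t(y)\Big)dt+\epsilon\,dB_t(y),\quad (t,y)\in[0,T]\times[0,1],\\
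&X_t(0)=X_t(1)=0,\qquad X_0=\xi .
\end{aligned}\tag{1}
$$

Here $\epsilon\in(0,1]$ is known, $B$ is a cylindrical Brownian motion in the weighted space of Section 2, and $\theta=(\theta_0,\theta_1,\theta_2)$ lies in a compact convex set $\Theta\subset\mathbb R^2\times(0,\infty)$ with non-empty interior. The solution is observed either continuously or at the points $t_i=iT/N$, $y_j=j/M$.

For inference on such equations from high frequency data, see Bibinger and Trabs (2020) and Hildebrandt and Trabs (2021). Kaino and Uchida (2020) estimated $\theta_0$ in (1) with an error of order $\epsilon$ from the first coordinate process, and compared several values of $\epsilon$ by simulation. Tonaki, Kaino and Uchida (2022, 2026) extended the method to two space dimensions. Pasemann and Reiß (2025) obtained minimax lower bounds for evolution equations observed with measurement errors. These works concern rates and limit distributions.

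In this paper, we study two exact questions suggested by the procedure of Kaino and Uchida (2020). Is a smaller $\epsilon$ always better? Is the first coordinate process the best one to use? We understand "better" in the sense of Blackwell (1953): the worse data can be simulated from the better data without knowing the parameter. Adding an independent solution of (1) does not achieve this, because that solution cannot be simulated without $\theta$.

For continuous observations we construct such a simulation and determine when it exists for all $T$. The construction uses two known facts on branching diffusions. One is their additivity (Shiga and Watanabe (1973), Pitman and Yor (1982)). The other is their decomposition into an original and a mutant population (Abraham and Delmas (2009)).

For discrete observations we prove that such a simulation exists only between equivalent experiments. The closest earlier result that we know is that of Hansen and Torgersen (1974). They showed that in linear normal models with unknown variance, a larger information matrix need not give a better experiment. There the mean and the variance vary freely. Here one real parameter determines both, and it may be confined to an arbitrarily short interval.

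Finally, we show that the grid data are asymptotically sufficient for $\theta_0$, with no condition linking $N$, $M$ and $\epsilon$. For asymptotic sufficiency and equivalence in small diffusion models, see Laredo (1990) and Mariucci (2014).

Section 2 states the results, Section 3 gives two examples, and Section 4 contains the proofs.

## 2 Comparison of noise levels and initial values

Let $\eta=\theta_1/\theta_2$ and $\langle f,g\rangle_\theta=\int_0^1e^{\eta y}f(y)g(y)\,dy$, with norm $\|\cdot\|_\theta$. Set

$$
e_k(y)=\sqrt2\sin(\pi ky)e^{-\eta y/2},\qquad \lambda=-\theta_0+\frac{\theta_1^2}{4\theta_2},\qquad \mu_k=\pi^2k^2\theta_2,\qquad \lambda_k=\lambda+\mu_k .
$$

The noise is $B=\sum_kw_ke_k$ with independent Brownian motions $w_k$. The coordinate processes $x_k(t)=\langle X_t,e_k\rangle_\theta$ satisfy

$$
dx_k(t)=-\lambda_kx_k(t)\,dt+\epsilon\,dw_k(t).
$$

We write $X=u^\lambda+\epsilon G^\lambda$, where $u^\lambda_t=e^{-\lambda t}u^0_t$ is the mean and $G^\lambda$ is the stochastic convolution. The sign of $\lambda_1$ is not restricted. We make the following assumptions.

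**[A1]** $\xi\in H_0^1(0,1)$ is non-random and known.

**[A2]** $\theta_1$ and $\theta_2$ are known, and $\lambda$ ranges over a compact interval $\Lambda$ of positive length.

Assumption [A2] is removed in Corollary 2.

For experiments $\mathcal E=(P_\lambda)$ and $\mathcal E'=(P'_\lambda)$, we write $\mathcal E\succeq\mathcal E'$ if one Markov kernel $K$ satisfies $KP_\lambda=P'_\lambda$ for all parameter values. We write $\mathcal E\sim\mathcal E'$ if this holds in both directions. For dominated experiments on standard Borel spaces, $\mathcal E\succeq\mathcal E'$ fails exactly when $\mathcal E'$ has a strictly smaller Bayes risk for some finitely supported prior and some problem with finitely many actions; see Torgersen (1991).

We consider three experiments.

- $\mathcal C_T(\xi,\epsilon)$: observation of $X$ on $[0,T]\times[0,1]$.
- $\mathcal S_N^J(\xi,\epsilon)$: observation of $x_k(t_i)$ for $1\le i\le N$ and $k$ in a non-empty set $J\subset\mathbb N$.
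- $\mathcal D_{N,M}(\xi,\epsilon)$: observation of $X_{t_i}(y_j)$ for $1\le i\le N$ and $1\le j\le M-1$.

The signal-to-noise ratios are

$$
a_k=\epsilon^{-2}\langle\xi,e_k\rangle_\theta^2 .
$$

A prime marks the objects that belong to a second pair $(\xi',\epsilon')$. The relevant condition is a weak majorization, taken in the order of the eigenvalues.

**[M]** $\ \sum_{k\le n}a_k\ge\sum_{k\le n}a_k'$ for every $n\in\mathbb N$.

**Theorem 1.** *Assume [A1] and [A2]. Then $\mathcal C_T(\xi,\epsilon)\succeq\mathcal C_T(\xi',\epsilon')$ for all $T>0$ if and only if [M] holds. If the comparison holds for a single $T$, then $a_1\ge a_1'$ and*

$$
\sum_{k\le n}(a_k'-a_k)\le e^{-(2n+1)\pi^2\theta_2T}\sum_{k\ge1}|a_k-a_k'|,\qquad n\in\mathbb N. \tag{2}
$$

*Moreover, there is an experiment $\mathcal F$, not depending on $n$, such that*

$$
\mathcal C_T(\xi,n^{-1/2})\sim\mathcal C_T(0,1)\otimes\mathcal F^{\otimes n},\qquad n\in\mathbb N. \tag{3}
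$$

Thus a smaller noise is always better, and by (3), $\epsilon^{-2}$ is exactly a sample size. Among initial values of a given norm, a multiple of $e_1$ is optimal for all decision problems at once. No amount of energy in the higher modes makes up for a deficit in the first.

**Corollary 1.** *Assume [A1] and [A2], and let $T>0$ and $k\ge2$. Observation of $x_1$ on $[0,T]$ dominates observation of $x_k$ on $[0,T]$ if and only if $|x_1(0)|\ge|x_k(0)|$. The reverse domination never holds.*

The order between different pairs $(\xi,\epsilon)$ disappears when time is discrete.

**Theorem 2.** *Assume [A1] and [A2], and let $N\ge1$. Then $\mathcal S_N^J(\xi,\epsilon)\succeq\mathcal S_N^J(\xi',\epsilon')$ if and only if $a_k=a_k'$ for all $k\in J$.*

The case $J=\{1\}$ is the thinned coordinate process, and $J=\mathbb N$ gives $N$ complete spatial profiles. The grid data are no longer Markov, but they are rigid as well.

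**Theorem 3.** *Assume [A1] and [A2], and let $N\ge1$ and $M\ge2$. Then*

$$
\mathcal D_{N,M}(\xi,\epsilon)\succeq\mathcal D_{N,M}(\xi',\epsilon')\quad\text{implies}\quad\mathcal D_{N,M}(\xi,\epsilon)\sim\mathcal D_{N,M}(\xi',\epsilon').
$$

*If $u^0$ is non-zero at some observation point and $\epsilon\ne\epsilon'$, then neither of $\mathcal D_{N,M}(\xi,\epsilon)$ and $\mathcal D_{N,M}(\xi,\epsilon')$ dominates the other.*

Hence the noisier data are strictly better for some decision problem, however fine the grid and however small $\epsilon/\epsilon'$. The next theorem shows that this advantage is small on a fine grid. Let $\delta(\mathcal E,\mathcal E')=\inf_K\sup_\lambda\|KP_\lambda-P'_\lambda\|$ be Le Cam's deficiency, where $\|\cdot\|$ is the total variation ($L^1$) norm.

**Theorem 4.** *Assume [A1], [A2] and $\xi\ne0$. As $N,M\to\infty$,*

$$
\sup_{0<\epsilon\le1}\delta\big(\mathcal D_{N,M}(\xi,\epsilon),\mathcal C_T(\xi,\epsilon)\big)\to0 .
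$$

*Consequently, $\delta(\mathcal D_{N,M}(\xi,\epsilon),\mathcal D_{N,M}(\xi',\epsilon'))\to0$ uniformly over all $\epsilon$ and $(\xi',\epsilon')$ satisfying [M].*

**Corollary 2.** *Assume [A1], and let the whole parameter $\theta\in\Theta$ be unknown.*

*(i) $\mathcal C_T(\xi,\epsilon)\succeq\mathcal C_T(\xi',\epsilon')$ for all $T$ if and only if [M] holds for all $\theta\in\Theta$. This includes the case $\xi=\xi'$, $\epsilon\le\epsilon'$.*

*(ii) If the mean of the grid data is non-zero for some $\theta\in\operatorname{Int}\Theta$, then $\mathcal D_{N,M}(\xi,\epsilon)$ and $\mathcal D_{N,M}(\xi,\epsilon')$ are incomparable for all $\epsilon\ne\epsilon'$.*

We do not know whether the right-hand side of (2) can be replaced by zero for a single $T$. Our proofs also do not give the order of the deficiency in Theorem 4.

## 3 Examples

### 3.1 Example 1

Kaino and Uchida (2020) simulate (1) with $\xi(y)=4.2y(1-y)$, $T=1$, $N=M=10^4$ and $\epsilon=0.1,\,0.25,\,0.5,\,0.75$. The four continuous experiments are strictly ordered. Under [A2], the first three consist of the pure noise experiment and $100$, $16$ and $4$ copies of $\mathcal F$. The mean is positive inside the domain by the maximum principle, so the four grid experiments are pairwise incomparable.

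### 3.2 Example 2

The Fisher information does not determine the order, even for continuous observations. Let $(a_k)=(5,0,3,0,\dots)$ and $(a_k')=(0,8,0,\dots)$. By (4) below, the two Fisher informations differ by

$$
\int_0^Te^{-2\lambda t}\big(5e^{-2\mu_1t}+3e^{-2\mu_3t}-8e^{-2\mu_2t}\big)\,dt .
$$

Since $5\mu_1+3\mu_3=8\mu_2$, this is positive for all $\lambda$ and $T$ by convexity. For $\theta_2=0.2$, $T=1$ and $n=2$, however, (2) reads $3\le16e^{-\pi^2}$, which is false.

## 4 Proofs

We begin with two general observations. Girsanov's theorem gives, for all real $\lambda$ and $\kappa$,

$$
\frac{dP_{\lambda+\kappa}}{dP_\lambda}=e^{-\kappa R-\kappa^2S/2},\qquad R=\frac1\epsilon\int_0^T\langle X_t,dB_t\rangle_\theta,\quad S=\frac1{\epsilon^2}\int_0^T\|X_t\|_\theta^2\,dt, \tag{4}
$$

in $\mathcal C_T(\xi,\epsilon)$. Under $P_\lambda$, both $R$ and $S$ lie in the sum of the Wiener chaoses of order at most two, so they have exponential moments of small order. Hence $\lambda\mapsto P_\lambda(A)$ is real analytic on $\mathbb R$. This property passes to images under kernels. Therefore, in all our experiments, **an identity $KP_\lambda=P'_\lambda$ on an interval extends to all $\lambda\in\mathbb R$.**

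Next, suppose that $KP_\lambda=P'_\lambda$ and fix $\lambda_0\in\mathbb R$. Let $\Pi(dz,dz')=P_{\lambda_0}(dz)K(z,dz')$ and $f_\lambda=dP_\lambda/dP_{\lambda_0}$. Testing against bounded functions of $z'$ gives

$$
E_\Pi[f_\lambda(z)\mid z']=f'_\lambda(z'). \tag{5}
$$

For $d,a\ge0$, let $\mathcal Q(d,a,\mu)$ be the experiment, indexed by $\lambda$, of observing on $[0,T]$ the non-negative solution of

$$
dZ_t=\{d-2(\lambda+\mu)Z_t\}\,dt+2\sqrt{Z_t}\,dW_t,\qquad Z_0=a .
$$

**Lemma 1.**

*(i) $\mathcal Q(d_1+d_2,b_1+b_2,\mu)\sim\mathcal Q(d_1,b_1,\mu)\otimes\mathcal Q(d_2,b_2,\mu)$.*

*(ii) $\mathcal Q(d,a,\mu)\succeq\mathcal Q(d,a,\mu+c)$ for $c\ge0$.*

*(iii) Observation of $x_k$ on $[0,T]$ is equivalent to $\mathcal Q(1,a_k,\mu_k)$.*

**Proof.** Let $\ell=\lambda+\mu$. With independent Brownian motions $W^1,W^2$, consider

$$
\begin{aligned}
dU_t&=\{d_1-2(\ell+c)U_t\}\,dt+2\sqrt{U_t}\,dW^1_t,&U_0&=b_1,\\
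dV_t&=\{d_2+2cU_t-2\ell V_t\}\,dt+2\sqrt{V_t}\,dW^2_t,&V_0&=b_2 .
\end{aligned}
$$

By the Yamada–Watanabe theorem, applied first to $U$ and then to $V$, there is a unique non-negative solution. It does not explode. By Lévy's characterization, $Z=U+V$ generates $\mathcal Q(d_1+d_2,b_1+b_2,\mu)$.

For $\ell=0$, the martingale $\int\sqrt U\,dW^1+\int\sqrt V\,dW^2$ equals $\{Z_t-Z_0-(d_1+d_2)t\}/2$ and has bracket $\int Z\,dt$. Girsanov's theorem, localized at the exit times of bounded sets, shows that the law of $(U,V)$ has the density

$$
\exp\Big(-\frac\ell2\{Z_T-Z_0-(d_1+d_2)T\}-\frac{\ell^2}2\int_0^TZ_t\,dt\Big) \tag{6}
$$

with respect to its law for $\ell=0$. Thus $Z$ is sufficient, and $(U,V)$ can be simulated from $Z$ without knowing $\lambda$.

Taking $c=0$ proves (i). Taking $d_2=b_2=0$ and keeping only $U$ proves (ii). For (iii), Itô's formula shows that $Z=x_k^2/\epsilon^2$ generates $\mathcal Q(1,a_k,\mu_k)$. The likelihood of $x_k$ is (6) with $\ell=\lambda_k$ and $d_1+d_2=1$, so $Z$ is sufficient. ∎

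**Proof of Theorem 1.** First, assume [M]. Set $A_n=\sum_{k\le n}a_k$, and let $b_{jk}$ be the length of $[A_{j-1},A_j]\cap[A'_{k-1},A'_k]$. Then

$$
b_{jk}=0\ \ (j>k),\qquad \sum_{j\le k}b_{jk}=a_k',\qquad \sum_{k\ge j}b_{jk}\le a_j .
$$

The coordinate processes are independent and determine $X$. Lemma 1 therefore gives

$$
\begin{aligned}
\mathcal C_T(\xi,\epsilon)\sim\bigotimes_j\mathcal Q(1,a_j,\mu_j)
&\succeq\bigotimes_j\Big[\mathcal Q(1,0,\mu_j)\otimes\bigotimes_{k\ge j}\mathcal Q(0,b_{jk},\mu_j)\Big]\\
&\succeq\bigotimes_k\Big[\mathcal Q(1,0,\mu_k)\otimes\bigotimes_{j\le k}\mathcal Q(0,b_{jk},\mu_k)\Big]\\
&\sim\bigotimes_k\mathcal Q(1,a'_k,\mu_k)\sim\mathcal C_T(\xi',\epsilon').
\end{aligned}
$$

In the first comparison the factors are split off one at a time, and the Ionescu-Tulcea theorem combines these steps into one kernel. In the second, $\mu_j$ is raised to $\mu_k$ by Lemma 1 (ii). Lemma 1 (i) also gives (3), with $\mathcal F=\bigotimes_k\mathcal Q(0,\langle\xi,e_k\rangle_\theta^2,\mu_k)$.

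Next, assume that the comparison holds for one $T$. The Cameron–Martin formula states that, for real $v$,

$$
E_\lambda\exp\Big(-\frac v{2\epsilon^2}\int_0^Tx_k^2\,dt\Big)=\exp\Big(-\frac{a_k}2\phi_k(T)-\frac12\int_0^T\phi_k\,dt\Big), \tag{7}
$$

provided that $\dot\phi_k=v-2\lambda_k\phi_k-\phi_k^2$, $\phi_k(0)=0$, has a solution on $[0,T]$.

By (4), the Hellinger affinity of $P_{\lambda-\kappa}$ and $P_{\lambda+\kappa}$ is $E_\lambda e^{-\kappa^2S/2}>0$. A kernel cannot decrease it. Using (7) with $v=\kappa^2$, we obtain

$$
\sum_k(a_k-a_k')\phi_k(T)\ge0,\qquad \phi_k(T)=\frac{\kappa^2}{\lambda_k+\gamma_k\coth(\gamma_kT)},\quad\gamma_k=\sqrt{\lambda_k^2+\kappa^2}.
$$

Fix $c\in\mathbb R$, put $\lambda=-L$ and $\kappa=2Le^{-(L-c)T}$, and let $L\to\infty$. For each $k$,

$$
\lambda_k+\gamma_k\coth(\gamma_kT)=\frac{\kappa^2}{\gamma_k-\lambda_k}+\frac{2\gamma_k}{e^{2\gamma_kT}-1}=\frac{\kappa^2}{2L}\big(1+e^{2T(\mu_k-c)}+o(1)\big).
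$$

Moreover, $0\le\phi_k(T)\le\gamma_k-\lambda_k\le2L+\kappa$ for all $k$. Dividing by $2L$, dominated convergence yields

$$
\sum_k\frac{a_k-a_k'}{1+e^{2T(\mu_k-c)}}\ge0 .
$$

For $c=(\mu_n+\mu_{n+1})/2$, the weights differ from $1_{\{k\le n\}}$ by at most $e^{-T(\mu_{n+1}-\mu_n)}$. This proves (2). If the comparison holds for all $T$, letting $T\to\infty$ gives [M].

It remains to show that $a_1\ge a_1'$. By (4),

$$
\int\Big(\frac{dP_{\lambda+\kappa}}{dP_{\lambda+2\kappa}}\Big)^2dP_{\lambda+2\kappa}=E_\lambda e^{\kappa^2S}, \tag{8}
$$

and a kernel cannot increase this quantity. Take $\lambda=-\mu_1$ and $2\kappa^2=\omega^2$ with $0<\omega<\pi/(2T)$. In (7) with $v=-\omega^2$, the functions $\chi_k=-\phi_k$ solve $\dot\chi_k=\omega^2-2\lambda_k\chi_k+\chi_k^2$. In particular, $\chi_1(T)=\omega\tan(\omega T)$.

Since $\lambda_2>0$, the derivative of $\arctan(\chi_2/\omega)$ is less than $\omega$ for $t>0$. So $\chi_2$ is finite on $[0,T]$ even for $\omega=\pi/(2T)$. By comparison, the $\chi_k$ with $k\ge2$ are bounded uniformly in $k$ and $\omega$, and the equation then gives $\chi_k\le C/\lambda_k$. Hence (8) is finite, and $\sum_k(a_k-a_k')\chi_k(T)\ge0$. Letting $\omega\uparrow\pi/(2T)$ gives $a_1\ge a_1'$. ∎

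**Proof of Corollary 1.** If $a_1\ge a_k$, Lemma 1 gives $\mathcal Q(1,a_1,\mu_1)\succeq\mathcal Q(1,a_k,\mu_1)\succeq\mathcal Q(1,a_k,\mu_k)$. Conversely, the Kullback–Leibler divergence between the laws of $x_j$ at $\lambda$ and $\lambda+1$ is $(a_j+T+o(1))/(4\lambda)$ as $\lambda\to\infty$. Domination thus requires $a_1\ge a_k$. Finally, as $\omega\uparrow\pi/(2T)$, the analogue of (8) diverges for $x_1$ and stays bounded for $x_k$. ∎

From now on, $\Delta=T/N$ and $r_k=e^{-\mu_k\Delta}$.

**Proof of Theorem 2.** If $a_k=a_k'$ on $J$, rescaling and changing signs transforms one experiment into the other.

For the converse, use (5) with $\lambda_0=0$. Set $z_{k,i}=x_k(t_i)/\epsilon$, so that $|z|^2=\sum_{k\in J}\sum_{i=1}^Nz_{k,i}^2$ is a.s. finite. Define

$$
h_k(z,\rho)=\sum_{i=1}^N\frac{(z_{k,i}-\rho r_kz_{k,i-1})^2}{1-\rho^2r_k^2},\qquad H(z,\rho)=\sum_{k\in J}h_k(z,\rho).
$$

The function $H(z,\cdot)$ is meromorphic on $\mathbb C$. For $\lambda>0$ and $\rho=e^{-\lambda\Delta}$, the Gaussian transition densities give $f_\lambda=c(\lambda)F_\lambda$, where $c(\lambda)>0$ does not depend on $(\xi,\epsilon)$ and

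$$
F_\lambda(z)=\exp\Big(-\lambda H(z,\rho)-\sum_{k\in J}\mu_k\{h_k(z,\rho)-h_k(z,1)\}\Big).
$$

For $|\rho|\le1$ we have $h_k=\sum_{i\ge1}z_{k,i}^2+O(|\rho|r_k)\sum_{i\ge0}z_{k,i}^2$. On the half-strip $\operatorname{Re}\lambda>L$, $|\operatorname{Im}\lambda|<3\pi/\Delta$, the exponent is therefore $-\lambda|z|^2+O(1+|z|^2)$. For large $L$, the functions $F_\lambda(z)$ and $F'_\lambda(z')$ are thus holomorphic and uniformly bounded there. By (5) and analytic continuation,

$$
E_\Pi[\varphi(z')F_\lambda(z)]=E_\Pi[\varphi(z')F'_\lambda(z')]
$$

on the half-strip, for every bounded $\varphi$.

Let $\lambda>L$ be real. Replacing $\lambda$ by $\lambda+2\pi\mathrm i/\Delta$ leaves $\rho$ unchanged and multiplies $F_\lambda$ by $e^{-2\pi\mathrm iH/\Delta}$. With $\varphi=e^{2\pi\mathrm iH'/\Delta}$ we obtain

$$
E_\Pi\big[F_\lambda(z)e^{-2\pi\mathrm i\{H(z,\rho)-H'(z',\rho)\}/\Delta}\big]=E_\Pi[F'_\lambda(z')]=E_\Pi[F_\lambda(z)].
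$$

Since $F_\lambda>0$, it follows that $H-H'\in\Delta\mathbb Z$ a.s. This holds simultaneously for all rational $\lambda>L$. By continuity, $H-H'$ is constant in $\rho$ on an interval, and hence on $\mathbb C$. Comparing residues at $\rho=1/r_k$ gives

$$
\sum_{i=1}^N(z_{k,i}-z_{k,i-1})^2=\sum_{i=1}^N(z'_{k,i}-z'_{k,i-1})^2\qquad\Pi\text{-a.s.}
$$

The expectation of the left-hand side is $a_k\sum_i(r_k^i-r_k^{i-1})^2$ plus a term that does not depend on $(\xi,\epsilon)$. Therefore $a_k=a_k'$. ∎

**Proof of Theorem 3.** By (5), each likelihood function of the second experiment is a mixture of likelihood functions of the first. We show that the mixture is trivial.

Set $z_{ij}=\sqrt{2\theta_2}\,\epsilon^{-1}e^{\eta y_j/2}X_{t_i}(y_j)$, and let $D_\rho$ multiply the coordinate $(i,j)$ by $\rho^i$. For $\lambda>0$ and $\rho=e^{-\lambda\Delta}$, the vector $z$ is Gaussian. Its mean is $D_\rho m$ for a fixed vector $m$, and its covariance is

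$$
\Sigma(\lambda,\rho)=\sum_{k\ge1}\frac{\Sigma_k(\rho)}{\lambda+\mu_k},\qquad
\Sigma_k(\rho)_{ij,i'j'}=2\theta_2\big\{(\rho r_k)^{|i-i'|}-(\rho r_k)^{i+i'}\big\}\sin(\pi ky_j)\sin(\pi ky_{j'}).
$$

Only $m$ depends on $(\xi,\epsilon)$. We now regard $\lambda$ and $\rho$ as independent complex variables. Then $\Sigma$ is meromorphic in $\lambda$ and polynomial in $\rho$.

Let $\sigma=\sqrt{\lambda/\theta_2}$ and $q=e^{-\sigma/M}$. The formula

$$
\sum_{k\ge1}\frac{2\sin(\pi ky)\sin(\pi ky')}{\sigma^2+\pi^2k^2}=\frac{\sinh(\sigma y)\sinh(\sigma(1-y'))}{\sigma\sinh\sigma},\qquad y\le y',
$$

gives $\Sigma(\lambda,0)=\Gamma(q)/(2\sigma)$, where $\Gamma$ is symmetric and

$$
\Gamma(q)_{ij,i'j'}=1_{\{i=i'\}}\frac{q^{j'-j}(1-q^{2j})(1-q^{2(M-j')})}{1-q^{2M}},\qquad j\le j'.
$$

Note that $\Gamma(0)=I$. Let $\mathbb S=\{|\arg\lambda|<3\pi/4,\ |\lambda|>L\}$. On $\mathbb S$, $q$ decays exponentially in $|\sigma|$ and $|\lambda+\mu_k|\ge|\lambda|/\sqrt2$. For bounded $\rho$ we also have $\Sigma_k(\rho)-\Sigma_k(0)=O(|\rho|r_k)$. Hence, for $\rho$ in any bounded set and $L$ large enough, $\Sigma$ is invertible on $\mathbb S$ and

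$$
\Omega(\lambda,\rho):=\tfrac12\Sigma(\lambda,\rho)^{-1}=\sigma\Gamma(q)^{-1}+O(|\rho|). \tag{9}
$$

Fix such an $L>\theta_2$ for $|\rho|\le1$, and take $\lambda_0>L$ in (5). Fix any $z'$ in the set of full measure on which (5) holds for all rational $\lambda>L$. Constants may depend on $z'$. Define

$$
g(z;\lambda,\rho)=(z-D_\rho m)^\top\Omega(z-D_\rho m)-(z'-D_\rho m')^\top\Omega(z'-D_\rho m')
$$

and $g_\lambda(z)=g(z;\lambda,e^{-\lambda\Delta})$. The determinants cancel, so $f_\lambda(z)/f'_\lambda(z')=e^{g_{\lambda_0}-g_\lambda}$. With $\nu(dz)=e^{g_{\lambda_0}(z)}\Pi(dz\mid z')$, equation (5) becomes

$$
\int e^{-g_\lambda}\,d\nu=1\qquad\text{for rational }\lambda>L. \tag{10}
$$

By (9), for $\lambda\in\mathbb S$ and $|\rho|\le1$,

$$
g=\sigma p(z)+\sigma q\,\beta(z,q)+O(|\sigma\rho|)(1+|z|^2),\qquad p(z)=|z|^2-|z'|^2. \tag{11}
$$

Here $\beta(z,q)=q^{-1}\{z^\top(\Gamma^{-1}-I)z-z'^\top(\Gamma^{-1}-I)z'\}$ is holomorphic near $q=0$ and is $O(1+|z|^2)$.

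*Step 1: $\nu$ is a probability measure on the sphere $\{p=0\}$.*

Let $\lambda\to\infty$ through the rationals. Then $g_\lambda=\sigma p+o(1)(1+|p|)$, so Fatou's lemma gives $\nu(p<0)=0$. One instance of (10) shows that $e^{-C_0|p|}$ is $\nu$-integrable for some $C_0$. For each $s\ge0$ and large $\lambda$,

$$
e^{\sigma s-g_\lambda}\le C_se^{-C_0p}\qquad\text{on }\{p\ge s\}. \tag{12}
$$

Dominated convergence with $s=0$ gives $\nu(p=0)=1$. By (10) and (11),

$$
U(\lambda):=\int_{p>0}e^{-g_\lambda}\,d\nu=\Phi(\sigma q,q)+O(\sigma e^{-\lambda\Delta}),\qquad \Phi(w,q)=1-\int_{p=0}e^{-w\beta(z,q)}\,d\nu .
$$

The remainder is smaller than every power of $q$. The function $\Phi$ is holomorphic near $(0,0)$, and $\Phi(0,q)=0$.

Suppose that $\Phi\not\equiv0$. Let $n$ be the degree of its lowest non-zero homogeneous part, and put $s=n/M$. Then

$$
e^{\sigma s}U(\lambda)=Q(\sigma)+o(1)
$$

for a non-zero polynomial $Q$ with $Q(0)=0$. On $\{0<p<s\}$, the integrand $e^{\sigma s-g_\lambda}$ grows faster than every power of $\sigma$. Fatou's lemma thus gives $\nu(0<p<s)=0$. By (12), $e^{\sigma s}U(\lambda)$ is then bounded, which contradicts $|Q(\sigma)|\to\infty$.

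Hence $\Phi\equiv0$, and $e^{\sigma s}U(\lambda)\to0$ for every $s$. Fatou's lemma gives $\nu(p>0)=0$.

*Step 2: the identity (10) holds with $\lambda$ and $\rho$ independent.*

Since $\nu$ has compact support, the function

$$
\Psi(\lambda,\rho)=\int e^{-g(z;\lambda,\rho)}\,\nu(dz)-1=\sum_{n\ge0}\Psi_n(\lambda)\rho^n
$$

is holomorphic on $\mathbb S\times\{|\rho|<1\}$. By continuity, $\Psi(\lambda,e^{-\lambda\Delta})=0$ for all real $\lambda>L$. By (11), $\Psi$ is bounded on the set $|\rho|\le1/|\sigma|$, so Cauchy's estimate gives $|\Psi_n(\lambda)|\le C|\sigma|^n$.

Suppose that $\Psi_l\equiv0$ for all $l<n$. For large real $\lambda$,

$$
|\Psi_n(\lambda)|\le\sum_{l>n}C\sigma^le^{-(l-n)\lambda\Delta}\le2C\sigma^{n+1}e^{-\lambda\Delta}.
$$

Under the substitution $\lambda=2L+w^{3/2}$, the function $\sigma^{-n}\Psi_n(\lambda)$ is bounded and holomorphic on $\operatorname{Re}w>0$. It decays faster than every exponential along the positive axis, so it vanishes by the Phragmén–Lindelöf principle. By induction, $\Psi\equiv0$.

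*Step 3: $g$ does not depend on $\lambda$.*

Fix a rational $\rho\in(0,1)$. Each $\Sigma_k(\rho)$ is non-negative definite, being the tensor product of an autoregressive covariance and a non-negative definite matrix. By (9), these matrices have no common null vector. For $\operatorname{Im}\lambda>0$, the matrix

$$
\operatorname{Im}\Sigma=-\operatorname{Im}\lambda\sum_k\frac{\Sigma_k(\rho)}{|\lambda+\mu_k|^2}
$$

is therefore negative definite. So $\Sigma$ is invertible and $\operatorname{Im}\Omega$ is positive definite.

For real $v\ne0$, the function $v^\top\Omega(\cdot,\rho)v$ is thus meromorphic on $\mathbb C$, real on the real axis, and maps the upper half-plane into itself. By the Herglotz–Nevanlinna representation, such a function has only real simple poles, and its poles and residues determine it up to an affine function.

By Step 2 and analytic continuation, $\int e^{-g}\,d\nu=1$ for all $\lambda$ outside the poles of $\Omega(\cdot,\rho)$. Near a pole $\lambda_*$, we have $g=\alpha(z)/(\lambda-\lambda_*)+O(1)$ with real $\alpha(z)$. Fatou's lemma, applied as $\lambda\to\lambda_*$ from the left and from the right, gives $\alpha=0$ $\nu$-a.e.

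There are countably many poles. For $\nu$-a.e. $z$, the two quadratic forms in $g$ hence have the same residues, and $g$ is affine in $\lambda$. It is $O(\sqrt\lambda)$ as $\lambda\to\infty$ by (11), so it is constant. This holds simultaneously for all rational $\rho\in(0,1)$.

*Step 4: $g$ vanishes.*

Fix such a $z$ on the sphere. For each real $\lambda>L$, $g(z;\lambda,\cdot)$ is a rational function. By Step 3 these functions coincide, and we call them $g_*$. The function $g_*$ has no pole, because for each $\rho\in\mathbb C$ the matrix $\Sigma(\lambda,\rho)$ is invertible for large $\lambda$. So $g_*$ is a polynomial.

For fixed $\lambda>L$ and $\rho\to\infty$,

$$
D_\rho^{-1}\Sigma(\lambda,\rho)D_\rho^{-1}\to-2\theta_2\sum_k\frac{v_kv_k^\top}{\lambda+\mu_k},\qquad v_k=\big(r_k^i\sin(\pi ky_j)\big)_{i,j}.
$$

The $v_k$ span $\mathbb R^{N(M-1)}$. Indeed, the sine vectors with $1\le k\le M-1$ form a basis of $\mathbb R^{M-1}$. Replacing $k$ by $k+2Ml$, $0\le l<N$, keeps the sine vector and produces a Vandermonde system in $i$.

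The limit is therefore invertible, so $g_*$ is bounded at infinity and hence constant. Finally, (11) gives $g_*(0)=\lim_{\lambda\to\infty}g(z;\lambda,0)=0$.

We have shown that $f_\lambda(z)=f'_\lambda(z')$ $\Pi$-a.s. for $\lambda>L$. It follows that

$$
\int\Pi(A\mid z')\,P'_\lambda(dz')=E_\Pi[1_A(z)f_\lambda(z)]=P_\lambda(A)
$$

for $\lambda>L$, and hence for all $\lambda$. The two experiments are thus equivalent.

Now let $\xi'=\xi$. The Kullback–Leibler divergence between two fixed distinct parameter values has the form $c_0+c_1\epsilon^{-2}$, and $c_1>0$ if $m\ne0$. Equivalence therefore forces $\epsilon=\epsilon'$. ∎

**Proof of Theorem 4.** We use Le Cam's device of a discretized preliminary estimator; see Le Cam (1986). Let $Y$ denote the grid data.

Choose grid points $(t,y)$ converging to a point with positive time at which $u^0\ne0$. Minimize $|X_t(y)-e^{-\lambda t}u_t^0(y)|$ over $\Lambda$, and round the minimizer down to the lattice $\min\Lambda+\epsilon\mathbb Z$. For large $N$ and $M$, the resulting estimator satisfies $|\hat\lambda-\lambda|\le C\epsilon(1+|G^\lambda_t(y)|)$. Hence

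$$
P_\lambda(|\hat\lambda-\lambda|>r\epsilon)\le Cr^{-2}
$$

uniformly in $\lambda$, $\epsilon$, $N$ and $M$.

Let the kernel draw a path from $P_{\hat\lambda}(\cdot\mid Y)$. Its total variation error at $\lambda$ is at most

$$
2Cr^{-2}+\sum_\vartheta E_\lambda\big\|P_\vartheta(\cdot\mid Y)-P_\lambda(\cdot\mid Y)\big\|
=2Cr^{-2}+\sum_\vartheta E_\vartheta\big|\mathcal L-E_\vartheta[\mathcal L\mid Y]\big|. \tag{13}
$$

Here $\mathcal L=dP_\lambda/dP_\vartheta$, and $\vartheta$ runs over the at most $2r+1$ lattice points of $\Lambda$ within $r\epsilon$ of $\lambda$. It suffices to show that, for fixed $r$, the summands tend to zero uniformly.

Realize $X=u^\vartheta+\epsilon G^\vartheta$ on the probability space of $B$. With $\tau=(\lambda-\vartheta)/\epsilon$, formula (4) reads

$$
\mathcal L(\vartheta,\tau,\epsilon)=\exp\Big(-\tau\int_0^T\langle X_t,dB_t\rangle_\theta-\frac{\tau^2}2\int_0^T\|X_t\|_\theta^2\,dt\Big).
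$$

This expression is defined on the compact set $\Lambda\times[-r,r]\times[0,1]$. It is continuous in probability and has mean one, so it is continuous in $L^1$ by Scheffé's lemma.

By compactness, we need only consider sequences with $N_n,M_n\to\infty$, $\epsilon_n>0$ and $(\vartheta_n,\tau_n,\epsilon_n)\to(\vartheta,\tau,\epsilon)$. Write $\mathcal L_n$ for the corresponding likelihood ratios and $\mathcal L_\infty$ for their $L^1$ limit.

The field $G^\vartheta$ determines every $w_k$. Given $\zeta>0$, there are therefore space-time points $s_1,\dots,s_l$ and a bounded continuous $\psi$ such that

$$
E\big|\mathcal L_\infty-\psi(G^\vartheta(s_1),\dots,G^\vartheta(s_l))\big|<\zeta .
$$

Let $\psi_n$ be this random variable with $\vartheta_n$ in place of $\vartheta$ and the nearest grid points in place of the $s_i$. It is a function of $Y$, since the means are deterministic. As $G^\vartheta(s)$ is $L^2$-continuous in $(\vartheta,s)$,

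$$
\limsup_nE\big|\mathcal L_n-E[\mathcal L_n\mid Y]\big|\le2\limsup_nE|\mathcal L_n-\psi_n|\le2\zeta .
$$

Letting $\zeta\to0$ and then $r\to\infty$ in (13) proves the first assertion. The second follows because [M] gives $\mathcal C_T(\xi,\epsilon)\succeq\mathcal C_T(\xi',\epsilon')\succeq\mathcal D_{N,M}(\xi',\epsilon')$. ∎

**Proof of Corollary 2.** A kernel that works on $\Theta$ works on the segment in the $\theta_0$ direction through any interior point. Theorem 3 then gives (ii). Theorem 1 gives the necessity of [M] on $\operatorname{Int}\Theta$, and continuity extends it to $\Theta$.

For sufficiency, note that the sine coefficients $x_k(T)$ of $e^{\eta y/2}X_T(y)$ are independent and Gaussian. Their means are $O(e^{-\mu_kT})$ and their variances are $\epsilon^2(2\theta_2\pi^2k^2)^{-1}(1+O(k^{-2}))$. By Kakutani's theorem, the law of this function is equivalent to that of $\epsilon/\sqrt{2\theta_2}$ times a Brownian bridge. The dyadic quadratic variation of $X_T$ on $[0,y]$ is therefore a.s.

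$$
\frac{\epsilon^2}{2\theta_2}\int_0^ye^{-\eta s}\,ds,
$$

so the path determines $(\theta_1,\theta_2)$.

The kernels of Lemma 1 are conditional distributions of laws that depend measurably on their coefficients, so they can be chosen jointly measurable. The numbers $b_{jk}$ are continuous in $\eta$. We may thus read $(\theta_1,\theta_2)$ off the path and then apply the kernel of Theorem 1. ∎

## References

Abraham, R. and Delmas, J.-F. (2009). Changing the branching mechanism of a continuous state branching process using immigration. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **45**, 226–238.

Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Processes and their Applications*, **130**, 3005–3052.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, **24**, 265–272.

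Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, **2**, 367–373.

Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. *Electronic Journal of Statistics*, **15**, 2716–2776.

Kaino, Y. and Uchida, M. (2020). Adaptive estimator for a parabolic linear SPDE with a small noise. arXiv:2008.05353.

Laredo, C. F. (1990). A sufficient condition for asymptotic sufficiency of incomplete observations of a diffusion process. *Annals of Statistics*, **18**, 1158–1171.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Mariucci, E. (2014). Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case. arXiv:1411.3684.

Pasemann, G. and Reiß, M. (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

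Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **59**, 425–457.

Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **27**, 37–46.

Tonaki, Y., Kaino, Y. and Uchida, M. (2022). Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise. arXiv:2206.10363.

Tonaki, Y., Kaino, Y. and Uchida, M. (2026). Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.

Torgersen, E. (1991). *Comparison of Statistical Experiments.* Cambridge University Press, Cambridge.
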